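# CLASSIFICATION OF FERGUSON RANDOM DISTRIBUTIONS FROM LINEAR STATISTICS: THE OPTIMAL ERROR EXPONENT

Claude

*Autonomous unpublished manuscript*

We bound from below the error made in classifying a Ferguson-Dirichlet random distribution from $m$ of its integrals, each integrand being allowed to depend on the integrals already observed. Take two classes with non-atomic parameters whose log-density ratio has finite essential supremum norm $\log R$. The least possible error is $\exp(-m\kappa(R)+O(\sqrt m))$, where $\kappa(R)$ is the Chernoff information between the exponential laws of rates $1$ and $R$. Histograms reach this exponent, and they minimize each Hellinger integral up to a factor independent of $m$.

For three classes we give an example where fixed linear statistics have a strictly better exponent than all fixed histograms. The two-class bounds rest on an estimate of Dirichlet integrals over affine sections of a simplex, with constants that depend neither on the dimension nor on the section.

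*AMS subject classifications.* Primary 62H30, 60G57; secondary 62B15, 62F05.

*Key words and phrases.* Adaptive design, Chernoff information, Dirichlet means, Dirichlet processes, histograms, leverage scores, mixture, random distributions.

## 1. Introduction

A random distribution (RD) $X$ is a random probability measure on a space $V$. When the data are themselves distributions, one can model them by a mixture of laws of RDs and try to assign each datum to its component. For Ferguson's (1973) RDs this can be done without error if $X$ is entirely known, because distinct non-atomic parameters give mutually singular laws (Korwar and Hollander (1973)).

In practice only finitely many numbers are kept. Emilion (2005) keeps a histogram. He shows that the laws of the histogram under the different components are equivalent, and uses the singularity of the full laws to separate the classes as the partition is refined. He also introduces a continuous time process of Ferguson RDs, whose histograms can be read at several times. Nieto-Barajas (2026) estimates the parameter of a Ferguson RD from observed histograms.

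We ask how much could be gained by keeping other numbers. The heights of a histogram are integrals $\int f\,dX$ of indicators. One could use overlapping bins, moments, Fourier or wavelet coefficients instead, and choose each integrand after seeing the previous values. Such an integral is a real number known with infinite precision, and it may depend on all the atoms of $X$. It is therefore not clear that $m$ of them carry a bounded amount of information, uniformly in the integrands.

We prove that they do, and we find the amount. For two Ferguson RDs with non-atomic parameters and a bounded log-density ratio, no choice of $m$ linear statistics has a better error exponent than the best histograms with $m+1$ bins. For Hellinger integrals the possible gain is at most a constant factor. With three classes, the optimality of fixed histograms can fail.

The laws of linear statistics of a Ferguson RD have been studied at length, notably by Cifarelli and Regazzini (1990). Lijoi and Regazzini (2004) obtain transform identities and absolute continuity for vectors of such statistics. We know of no earlier bound comparing these laws, for two parameters, uniformly in the integrands. The closest result in spirit is that of Hayashi (2009): adaptive inputs do not improve the error exponents for discriminating two memoryless channels. His argument uses the conditional independence of the successive outputs. That is not available here, since all the statistics are computed from the same realization of $X$.

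Section 2 fixes the notation. Section 3 states the estimate of Dirichlet integrals. Section 4 contains the main results and Section 5 the example with three classes. Section 6 treats Lo RDs and the continuous time process. The proofs are gathered in Section 7.

## 2. Linear statistics of a random distribution

### 2.1. Ferguson RDs.

Let $V$ be a Polish space and $\alpha$ a finite nonzero measure on $V$, of total mass $|\alpha|$. We write $X\sim\mathcal D(\alpha)$ if, for each finite measurable partition $(A_i)$, the vector $(X(A_i))$ is Dirichlet with parameters $(\alpha(A_i))$.

For two such measures, $R(\alpha,\beta)$ denotes the least $R\in[1,\infty]$ such that $R^{-1}\alpha\le\beta\le R\alpha$.

### 2.2. Designs.

**Definition 1** A *design of length $m$* is a sequence of measurable functions $f_j:V\times\mathbb R^{j-1}\to\mathbb R$, $j=1,\dots,m$. Its output $Y=(Y_1,\dots,Y_m)$ is defined recursively by
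$$Y_j=\int_V f_j(x,Y_1,\dots,Y_{j-1})\,X(dx).$$
The design is *fixed* if each $f_j$ depends on $x$ only. It is a *histogram* if moreover the $f_j$ are indicators of disjoint sets.

A histogram of length $m$ thus has $m+1$ bins, counting the complement of these sets. In each statement, the integrals are assumed to converge absolutely, almost surely under the laws that appear in it. This is automatic if every $f_j(\cdot,y)$ is bounded. We denote by $P_\alpha$ the law of $Y$ when $X\sim\mathcal D(\alpha)$.

### 2.3. Errors and exponents.

Let $X$ be drawn from the mixture $K^{-1}\sum_{s=1}^K\mathcal D(\alpha_s)$, with known parameters. The *error* of a design, denoted $\mathrm{err}$, is the least probability of misclassification among rules based on $Y$. Other positive mixing weights change it by a bounded factor only.

For $0<\lambda<1$, the Hellinger integral of two laws with densities $p,q$ is $H_\lambda=\int p^\lambda q^{1-\lambda}$. For two classes,
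$$\mathrm{err}=\tfrac12\int\min(p,q)\le\tfrac12H_\lambda .$$

The Hellinger integral of the exponential laws of rates $1$ and $r$ is $e^{-\kappa_\lambda(r)}$, where
$$\kappa_\lambda(r)=\log\frac{\lambda+(1-\lambda)r}{r^{1-\lambda}}\ge0 .$$
This function is convex in $\log r$. Put $h(x)=x-1-\log x$ and $u(r)=(\log r)/(r-1)$, with $u(1)=1$. An elementary computation gives the Chernoff information
$$\kappa(r):=\max_\lambda\kappa_\lambda(r)=h(u(r))=h(r\,u(r)).\tag{2.1}$$
It satisfies $\kappa(1/r)=\kappa(r)$ and increases on $[1,\infty)$. If $R(\alpha,\beta)<\infty$, we put
$$\kappa_\lambda(\alpha,\beta)=\operatorname{ess\,sup}\ \kappa_\lambda(d\beta/d\alpha).$$
Then $\max_\lambda\kappa_\lambda(\alpha,\beta)=\kappa(R(\alpha,\beta))$.

## 3. Dirichlet integrals on sections of a simplex

Let $n>d\ge1$, and let $F$ be a $d\times n$ matrix of rank $d$ whose row space contains $\mathbf 1=(1,\dots,1)$. Let
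$$\Delta=\{g\in(0,\infty)^n:Fg=y\}$$
be nonempty. For $a\in(0,\infty)^n$ put $|a|=\sum a_i$ and
$$J(a)=\int_\Delta\prod_{i=1}^n g_i^{a_i-1}\,dg,$$
where $dg$ is the $(n-d)$-dimensional Lebesgue measure.

**Proposition 1** *For each $\Theta\ge1$ there are constants $C_0,k_0$, depending only on $\Theta$, with the following property. For every $\Delta$ as above there is a countable family of sets $S_c\subset\{1,\dots,n\}$ with $\#S_c\le d+k_0$, numbers $v_c>0$ and vectors $\tau_c\in(0,\infty)^n$, such that the function*
$$Q(a)=\sum_c v_c\prod_{i\in S_c}a_i\ \prod_{i=1}^n\tau_{c,i}^{\,a_i}$$
*satisfies*
$$C_0^{-1}Q(a)\le\frac{J(a)}{\prod_i\Gamma(a_i)}\le C_0\,Q(a)$$
*for every $a$ with $|a|\le\Theta$ and $J(a)<\infty$.*

The family does not depend on $a$. Each term of $Q$ has the form of the likelihood of a Poisson process of which at most $d+k_0$ points have been seen. In this sense, $d$ linear statistics reveal at most $d+k_0$ atoms of $X$.

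## 4. Mixtures of two Ferguson RDs

### 4.1. Main results.

**Theorem 1** *For each $\Theta\ge1$ there are constants $C,k$, depending only on $\Theta$, with the following property. Let $|\alpha|,|\beta|\le\Theta$, $R(\alpha,\beta)<\infty$, $0<\lambda<1$ and $\gamma=\lambda\alpha+(1-\lambda)\beta$. Write $\kappa_\lambda=\kappa_\lambda(\alpha,\beta)$.*

*i) For every design of length $m$ and every Borel set $A\subset\mathbb R^m$,*
$$P_\gamma(A)\le C\,e^{(m+k)\kappa_\lambda}\,P_\alpha(A)^\lambda P_\beta(A)^{1-\lambda}.\tag{4.1}$$
*Consequently $H_\lambda(P_\alpha,P_\beta)\ge C^{-1}e^{-(m+k)\kappa_\lambda}$.*

*ii) If $\alpha$ is non-atomic, the infimum of $H_\lambda(P_\alpha,P_\beta)$ over histograms of length $m$ is at most $e^{-m\kappa_\lambda}$.*

**Theorem 2** *Consider two classes $\mathcal D(\alpha_1),\mathcal D(\alpha_2)$ with $|\alpha_1|,|\alpha_2|\le\Theta$ and $R=R(\alpha_1,\alpha_2)\le R_0<\infty$.*

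*i) There is a constant $C'$, depending only on $\Theta$ and $R_0$, such that every design of length $m$ satisfies*
$$\mathrm{err}\ge\exp\Big(-m\kappa(R)-C'\sqrt{1+m\kappa(R)}\Big).$$

*ii) If $\alpha_1$ is non-atomic, the infimum of $\mathrm{err}$ over histograms of length $m$ is at most $\frac12e^{-m\kappa(R)}$.*

### 4.2. Remarks.

The lower bound also covers procedures that choose the design or the rule from other, independent observations, for instance by estimating the mixture. It suffices to condition on those observations.

The histograms in ii) use $m$ small bins, placed where $d\alpha_2/d\alpha_1$ is nearly extreme. The condition $R<\infty$ cannot be dropped. If the parameters are equivalent and non-atomic with $R=\infty$, the same construction gives an arbitrarily small error with $m=1$.

Since $\kappa(R)\sim(\log R)^2/8$ as $R\to1$, the error for $\alpha_2=(1+t/\sqrt m)\alpha_1$, with $t>0$ fixed, stays bounded away from $0$. Hence the total mass cannot be estimated from $m$ linear statistics at a rate faster than $m^{-1/2}$, locally uniformly in the parameter.

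We do not claim that the square root term in Theorem 2 is optimal.

## 5. Mixtures of three Ferguson RDs

Split $V=[0,1]$ into three intervals $I_1,I_2,I_3$ of equal length. For $R>1$, let $\alpha_s$ be the probability measure with density
$$\frac{3}{R+2}\big(1+(R-1)1_{I_s}\big),\qquad s=1,2,3 .$$

**Theorem 3** *For these three classes and every $m\ge2$:*

*i) every histogram of length $m$ has $\mathrm{err}\ge\frac1{23}R^{-(m+1)/2}$;*

*ii) the infimum of $\mathrm{err}$ over fixed designs of length $m$ is at most $(9R^{-2/3})^{m-1}$.*

For $R>9^6$, fixed linear statistics therefore have a strictly better exponent than all histograms. As in Definition 1, the bins of a histogram are chosen in advance here.

## 6. Lo RDs and continuous time

### 6.1. Lo RDs.

Let $\Lambda$ be a gamma process with shape measure $\alpha$, and let $w>0$ be a function on $V$ with $\log w$ bounded. Normalizing the weighted gamma process $w\Lambda$ of Lo (1982) gives the RD $w\Lambda/\int w\,d\Lambda$.

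Comparing Laplace functionals shows that the law of $w\Lambda$ has density
$$\exp\Big(-\int(w^{-1}-1)\,d\Lambda-\int\log w\,d\alpha\Big)$$
with respect to that of $\Lambda$. The total mass of $\Lambda$ is gamma distributed and independent of its normalization. Integrating it out, we find that the Lo RD has density
$$\Big(\int w^{-1}dX\Big)^{-|\alpha|}\exp\Big(-\int\log w\,d\alpha\Big)$$
with respect to $\mathcal D(\alpha)$. This density is bounded above and bounded away from $0$. So Theorem 2 holds, up to constant factors, for two Lo RDs with parameters $(\alpha_1,w_1)$ and $(\alpha_2,w_2)$, whenever $\log w_1$ and $\log w_2$ are bounded. The exponent does not depend on the weights.

### 6.2. Continuous time process of Ferguson RDs.

Let $V$ be the space of continuous paths on a compact interval, and let $X\sim\mathcal D(\alpha)$. As in Emilion (2005), let $X_t$ be the image of $X$ under $x\mapsto x(t)$. Since
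$$\int\varphi\,dX_t=\int\varphi(x(t))\,X(dx),$$
any $m$ readings $\int\varphi_j\,dX_{t_j}$ form a design, even if the times and the functions are chosen adaptively. Theorem 2 i) applies to them.

For example, let $\alpha_1$ be a multiple of the Wiener measure and $\alpha_2=R\alpha_1$. By Theorem 2 ii), histograms of a single $X_t$, $t>0$, already have exponent $\kappa(R)$. Spreading the $m$ readings over time cannot improve this exponent.

## 7. Proofs

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Hilbert-Schmidt norm of a matrix. The symbol $\circ$ is the coordinatewise product, and $(e_i)$ is the canonical basis.

### 7.1. The geometry of a section.

For $g\in(0,\infty)^n$, let $\Pi=\Pi(g)$ be the orthogonal projection onto the row space of $F\operatorname{diag}(g)$. Put
$$\ell_i=\Pi_{ii},\qquad b=\Pi\mathbf 1,\qquad W=\|\Pi-\operatorname{diag}(b)\|^2,$$
$$\rho_i=\sqrt{(1+W)\ell_i+b_i^2},\qquad\sigma_i=\rho_i/g_i .$$
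No column of $F$ vanishes, so $0<\ell_i\le1$ and all these functions are smooth. We have $\sum\ell_i=d$ and
$$W=\sum_i\ell_i(1-\ell_i)+\|b-\ell\|^2=d-2\langle\ell,b\rangle+\|b\|^2.\tag{7.1}$$
Also, for every vector $v$,
$$|(\Pi v)_i|\le\sqrt{\ell_i}\,\|v\|,\qquad|b_i-\ell_i|\le\sqrt W,\qquad\rho_i^2\le3(1+W).\tag{7.2}$$

For $\xi\in\mathbb R^n$, put $D_\xi=\sum_i\xi_ig_i\partial_i$ and $\Xi=\operatorname{diag}(\xi)$. The direction $g\circ\xi$ is tangent to $\Delta$ if and only if $\Pi\xi=0$. Differentiating
$$\Pi=\operatorname{diag}(g)F^T\big(F\operatorname{diag}(g)^2F^T\big)^{-1}F\operatorname{diag}(g)$$
gives, for every $\xi$,
$$D_\xi\Pi=\Xi\Pi+\Pi\Xi-2\Pi\Xi\Pi=(I-\Pi)\Xi\Pi+\Pi\Xi(I-\Pi).\tag{7.3}$$

The $\ell_i$ are known as leverage scores, and this calculus is standard in interior point methods (Vaidya (1996)). Lemma 1 is modelled on the self-concordance of Nesterov and Nemirovskii (1994). The vector fields in Lemma 2 add up to the Newton field of the logarithmic barrier, studied by Bayer and Lagarias (1989).

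**Lemma 1** *If $\Pi\xi=0$, then for all $j$,*
$$|D_\xi\log\rho_j-\xi_j|\le4\|\rho\circ\xi\|.\tag{7.4}$$
*If $c,g\in\Delta$ and $\|\sigma(c)\circ(g-c)\|\le1/16$, then $\frac12\le\sigma_j(g)/\sigma_j(c)\le2$ for all $j$.*

Proof. Put $N=\|\rho\circ\xi\|$, $N_1=\|\Xi\Pi\|$ and $N_2=\|\Xi b\|$, so that $N^2=(1+W)N_1^2+N_2^2$. By (7.3) and $\Pi\xi=0$,
$$\|D_\xi\Pi\|\le\sqrt2N_1,\qquad D_\xi b=(I-2\Pi)\Xi b,\qquad D_\xi\ell_j=2\xi_j\ell_j-2(\Pi\Xi\Pi)_{jj}.$$
The matrix $I-2\Pi$ is orthogonal, and $|(\Pi\Xi\Pi)_{jj}|\le N_1\ell_j$. Hence
$$|D_\xi\log\sqrt{1+W}|\le\sqrt2N_1+N_2\le2N,\qquad|D_\xi\log\sqrt{\ell_j}-\xi_j|\le N,$$
$$|D_\xi b_j-\xi_jb_j|\le2\sqrt{\ell_j}\,N_2\le2\rho_jN .$$
Thus the vector $z=(\sqrt{(1+W)\ell_j},\,b_j)$, whose norm is $\rho_j$, satisfies $\|D_\xi z-\xi_jz\|\le\sqrt{13}\,\rho_jN$. This gives (7.4).

Along $g_t=c+t(g-c)$, inequality (7.4) reads
$$\Big|\frac d{dt}\log\sigma_j(g_t)\Big|\le4\|\sigma(g_t)\circ(g-c)\| .$$
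The right side is at most $1/2$ as long as $\sigma(g_t)\le2\sigma(c)$ coordinatewise. Since $1/2<\log2$, this condition persists on $[0,1]$, and the second assertion follows. □

**Lemma 2** *Let $|a|\le\Theta$ and $J(a)<\infty$. Let $E$ be the expectation under the density $J(a)^{-1}\prod g_i^{a_i-1}$ on $\Delta$. Then*
$$EW\le(\Theta+1)^2,$$
*and, for all $j$ and $0<\varepsilon\le1/(34+2\Theta)$,*
$$E[\rho_j1_{\rho_j<\varepsilon}]\le2\varepsilon a_j .$$

Proof. Put $\xi^j=(I-\Pi)e_j$. By (7.3),
$$\omega_j:=\sum_ig_i\partial_i\xi^j_i=-\sum_i(\Pi_{ij}+\delta_{ij}\ell_j-2\ell_i\Pi_{ij})=-b_j-\ell_j+2(\Pi\ell)_j .$$
Since $\sum_jb_j=\|b\|^2$, (7.1) gives $\sum_j\omega_j=-W$. Since $\Pi b=b$, we also have $\omega_j=b_j-\ell_j-2(\Pi(b-\ell))_j$. Hence $|\omega_j|\le4\rho_j$.

The field $(g\circ\xi^j)\prod g_i^{a_i-1}$ takes its values in $\ker F$ on the whole orthant. Its divergence within $\Delta$ therefore equals its divergence in $\mathbb R^n$, which is
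$$\big(\omega_j+a_j-(\Pi a)_j\big)\prod g_i^{a_i-1}.$$
It follows that
$$E\Big[D_{\xi^j}\chi+\chi\,\big(\omega_j+a_j-(\Pi a)_j\big)\Big]=0\tag{7.5}$$
for every Lipschitz function $\chi$ with compact support in $\Delta$.

Identity (7.5) extends to every bounded, locally Lipschitz $\chi$ such that $D_{\xi^j}\chi$ is bounded. To see this, multiply $\chi$ by $\psi(\|\log g\|^2/M^2)$, where $\psi$ is smooth, compactly supported and equal to $1$ near $0$. The derivative $D_{\xi^j}$ of this factor is $O(1/M)$. For fixed $n$, the functions $\xi^j$, $\omega_j$ and $\Pi a$ are bounded. So we can let $M\to\infty$ by dominated convergence.

Take $\chi=1$ in (7.5) and sum over $j$. As $b_i\ge-\sqrt W$, we get
$$EW=|a|-E\langle a,b\rangle\le\Theta+\Theta\sqrt{EW}.$$
This implies $\sqrt{EW}\le\Theta+1$.

Next, (7.2) gives
$$\|\rho\circ\xi^j\|\le\rho_j+\sqrt{3(1+W)\ell_j}\le3\rho_j .$$
By (7.4), $D_{\xi^j}\rho_j$ is bounded on $\{\rho_j<\varepsilon\}$, and on this set
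$$D_{\xi^j}\rho_j\ge(1-\ell_j-12\rho_j)\rho_j\ge(1-13\varepsilon)\rho_j .$$
Take $\chi=(\varepsilon-\rho_j)_+$ in (7.5) and use $|(\Pi a)_j|\le\Theta\rho_j$. With $\mu=E[\rho_j1_{\rho_j<\varepsilon}]$, we obtain
$$(1-13\varepsilon)\mu\le\varepsilon a_j+\varepsilon(4+\Theta)\mu .$$
Since $(17+\Theta)\varepsilon\le1/2$, the result follows. □

### 7.2. Proof of Proposition 1.

In this proof, $\asymp$ means that the ratio of the two sides lies between two positive constants depending only on $\Theta$. Set
$$W_0=4(\Theta+1)^2,\qquad\delta=\frac1{1000(\Theta+1)},\qquad\varepsilon=\frac{\delta}{8\Theta}.$$

*Step 1: good points.* For $c\in\Delta$, let $S_c=\{i:\rho_i(c)\ge\varepsilon\}$ and let $T_c$ be its complement. Define
$$G=\Big\{c\in\Delta:\ W(c)\le W_0,\ \sum_{j\in T_c}\rho_j(c)\le\delta\Big\}.$$
This set does not depend on $a$. By Lemma 2 and Markov's inequality, it carries at least half of the integral $J(a)$, for every admissible $a$.

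If $\ell_i\ge1/2$, then $1\le\ell_i+2\ell_i(1-\ell_i)$. So there are at most $d+2W$ such indices. If $\ell_i<1/2$, then
$$\ell_i\le2\ell_i(1-\ell_i),\qquad b_i^2\le2(b_i-\ell_i)^2+2\ell_i(1-\ell_i).$$
So the sum of $\rho_i^2$ over these indices is at most $2W(2+W)$. Hence, for $c\in G$,
$$\#S_c\le d+k_0,\qquad k_0=2W_0+2W_0(2+W_0)/\varepsilon^2 .$$

*Step 2: the integral near a good point.* Fix $c\in G$ and write $S=S_c$, $T=T_c$. In this step $\Pi,\ell,b,\rho,\sigma$ are evaluated at $c$. For $g\in\Delta$ put
$$\zeta_i=g_i/c_i-1,\qquad L_c(g)=\sum_{j\in T}\sigma_jg_j .$$
The equation $Fg=y$ is equivalent to $\Pi\zeta=0$. We write $\zeta=\zeta_S+\zeta_T$, the two parts being supported by $S$ and $T$. Note that
$$\sum_{j\in T}\rho_j|\zeta_j|\le\delta+L_c(g).\tag{7.6}$$
Define two subsets $U_c^-\subset U_c^+$ of $\Delta$ by
$$U_c^-=\{\|\zeta_S\|\le8\delta,\ L_c\le\varepsilon/8\},\qquad U_c^+=\{\|\zeta_S\|\le32\delta,\ L_c\le4\delta\}.$$
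We claim that there are $v_c>0$ and $\tau_c$, independent of $a$, such that for both signs
$$\frac1{\prod_i\Gamma(a_i)}\int_{U_c^\pm}\prod_ig_i^{a_i-1}dg\ \asymp\ v_c\prod_{i\in S}a_i\prod_{i=1}^n\tau_{c,i}^{\,a_i}.\tag{7.7}$$

We have $\sum_T\ell_j\le\delta^2$. So every $v$ in the range of $\Pi$ satisfies $\|v_S\|^2\ge(1-\delta^2)\|v\|^2$. By duality, $\Pi$ maps $\mathbb R^S$ onto this range and has a right inverse of norm at most $2$. Its kernel $\mathcal N\subset\mathbb R^S$ has dimension $\#S-d\le k_0$.

For given $g_T$, the solutions of $\Pi\zeta_S=-\Pi\zeta_T$ are therefore $\zeta_S=\zeta^0+z$ with $z\in\mathcal N$. Here $\zeta^0\perp\mathcal N$ is an affine function of $g_T$, and by (7.6),
$$\|\zeta^0\|\le2\|\Pi\zeta_T\|\le2\sum_T\sqrt{\ell_j}\,|\zeta_j|\le2(\delta+L_c(g)).$$
Thus $(g_T,z)$ are affine coordinates on $\Delta$, with constant Jacobian. If $g_T>0$ and $L_c\le\varepsilon/8$, the slice of $U_c^-$ contains the ball $\|z\|\le4\delta$. Every slice of $U_c^+$ is contained in the ball $\|z\|\le32\delta$. The ratio of the volumes of these two balls is at most $8^{k_0}$.

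We next show that $\prod_S(1+\zeta_i)^{a_i-1}\asymp1$ on $U_c^+$. There $\|\zeta_S\|\le1/2$, so
$$\Big|\sum_Sa_i\log(1+\zeta_i)\Big|\le\Theta,\qquad\Big|\sum_S\big(\log(1+\zeta_i)-\zeta_i\big)\Big|\le1 .$$
It remains to bound $\sum_S\zeta_i$. Since $\langle b,\zeta\rangle=\langle\mathbf 1,\Pi\zeta\rangle=0$,
$$\sum_S\zeta_i=\sum_S(1-b_i)\zeta_i-\sum_Tb_j\zeta_j .$$
The last sum is at most $5\delta$ in absolute value, by (7.6). Moreover
$$\sum_S(1-\ell_i)^2\le\sum_S(1-\ell_i)=\#S-d+\sum_T\ell_j\le k_0+1 .$$
Therefore $\|(\mathbf 1-b)_S\|\le\sqrt{k_0+1}+\sqrt{W_0}$, and $\sum_S\zeta_i$ is bounded in terms of $\Theta$.

Finally, put $a(T)=\sum_Ta_j$. For $s=\varepsilon/8$ and for $s=4\delta$, Dirichlet's formula gives
$$\int_{g_T>0,\ L_c\le s}\ \prod_Tg_j^{a_j-1}dg_T=\frac{s^{a(T)}}{\Gamma(1+a(T))}\prod_T\Gamma(a_j)\sigma_j^{-a_j}\asymp\prod_T\Gamma(a_j)\sigma_j^{-a_j},$$
with the value $1$ if $T$ is empty. Also $\prod_S\Gamma(a_i)^{-1}\asymp\prod_Sa_i$, because $|\log\Gamma(1+x)|/x$ is bounded on $(0,\Theta]$. This proves (7.7), with $\tau_{c,i}=c_i$ for $i\in S$ and $\tau_{c,j}=1/\sigma_j$ for $j\in T$. The number $v_c$ is the product of the Jacobian, the volume of the smaller ball, and $\prod_Sc_i^{-1}$.

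*Step 3: covering.* We claim that, for $c,c'\in G$,
$$U_c^-\cap U_{c'}^-\ne\emptyset\quad\Longrightarrow\quad c'\in U_c^+.\tag{7.8}$$
Let $g\in U_c^-$. By (7.2) and (7.6),
$$\|\sigma(c)\circ(g-c)\|=\|\rho(c)\circ\zeta\|\le8\delta\sqrt{3(1+W_0)}+2\delta\le1/16 .$$
By Lemma 1, $\sigma(g)$ and $\sigma(c)$ agree within a factor $2$. Hence
$$\rho_i(g)\ge\tfrac12(1-8\delta)\varepsilon>\varepsilon/4\quad(i\in S_c),\qquad\rho_j(g)\le2L_c(g)\le\varepsilon/4\quad(j\in T_c).$$
In particular $g$ determines $S_c$.

If $g$ also lies in $U_{c'}^-$, then $S_{c'}=S_c$ and $\sigma(c)\le4\sigma(c')$. It follows that
$$L_c(c')\le4\sum_{T_c}\rho_j(c')\le4\delta .$$
With $\zeta'_i=g_i/c_i'-1$, we have $c_i'/c_i-1=(\zeta_i-\zeta_i')/(1+\zeta_i')$. The restriction of this vector to $S_c$ has norm at most $32\delta$. This proves (7.8).

Choose a maximal family $\mathcal C\subset G$ such that the sets $U_c^-$, $c\in\mathcal C$, are disjoint. It is countable, since these sets have positive volume. By maximality and (7.8), the sets $U_c^+$, $c\in\mathcal C$, cover $G$. By Step 1,
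$$\sum_{c\in\mathcal C}\int_{U_c^-}\prod g_i^{a_i-1}dg\ \le\ J(a)\ \le\ 2\sum_{c\in\mathcal C}\int_{U_c^+}\prod g_i^{a_i-1}dg .$$
The proposition now follows from (7.7). □

### 7.3. Reduction to finite partitions.

Call a design *simple* if all the functions $f_j(\cdot,y)$ are constant on the cells of one finite measurable partition of $V$.

**Lemma 3** *Given a design and finitely many laws for $X$, there are simple designs of the same length whose outputs converge to $Y$ in probability under each of these laws.*

Proof. We work under the average of the laws and use induction on $j$. Let $\pi$ be the law of $(x,Y_{<j})$, where $x$ has conditional law $X$ given $X$. Fix $\eta>0$.

Truncating $f_j$ at a high enough level changes $Y_j$ by at most $\eta$, with probability at least $1-\eta$. The truncated function is within $\eta^2$ in $L^1(\pi)$ of a finite sum $\sum_i1_{A_i}(x)\varphi_i(y)$, with $\varphi_i$ bounded and continuous. Hence
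$$\Big|Y_j-\sum_iX(A_i)\varphi_i(Y_{<j})\Big|\le2\eta$$
with probability at least $1-2\eta$. By continuity of the $\varphi_i$, we may replace $Y_{<j}$ in this sum by a close enough approximation from the induction hypothesis, at an arbitrarily small further cost. □

We will also use the following standard fact.

**(U)** *If the law of an observation converges weakly under each class, then the upper limit of the errors is at most the error of the limiting observation.*

Indeed, under the limiting laws, any rule can be approximated in $L^1$ by a randomized rule that is continuous in the observation.

### 7.4. Proofs of the theorems.

PROOF OF THEOREM 1 i).

First take a simple design with cells $A_1,\dots,A_n$, null cells being discarded. Let $g=(X(A_i))$, and identify $\alpha,\beta,\gamma$ with their vectors of cell masses. By convexity of $\kappa_\lambda(r)$ in $\log r$,
$$\gamma_i\le e^{\kappa_\lambda}\alpha_i^\lambda\beta_i^{1-\lambda}\quad\text{for all }i.\tag{7.9}$$
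We may assume $n>m+1$. Otherwise, write one Dirichlet coordinate as a sum of several, dividing its parameter equally. This preserves (7.9).

The $j$th statistic is $\langle\varphi_j,g\rangle$, where the vector $\varphi_j$ depends on the past. By the Gram-Schmidt procedure, choose measurably a unit vector $q_j$, orthogonal to $\mathbf 1,q_1,\dots,q_{j-1}$, such that $\varphi_j$ lies in the span of $\mathbf 1,q_1,\dots,q_j$. Put $Z_j=\langle q_j,g\rangle$. By induction, $q_j$ is a function of $Z_{<j}$, and $Y$ is a function of $Z=(Z_1,\dots,Z_m)$.

Apply Fubini's theorem $m$ times, slicing each time in the direction $q_j$. This shows that, under the parameter $a$, the vector $Z$ has density
$$p_a(z)=n^{-1/2}\,\frac{\Gamma(|a|)}{\prod_i\Gamma(a_i)}\,J_z(a).$$
Here $J_z$ is the integral of Section 3 over the section
$$\Big\{g>0:\ \sum g_i=1,\ \ \langle q_j(z_{<j}),g\rangle=z_j\ \text{ for }j\le m\Big\},$$
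for which $d=m+1$. For almost every $z$, the three integrals $J_z(\alpha)$, $J_z(\beta)$, $J_z(\gamma)$ are finite. If the section is empty they all vanish.

Otherwise apply Proposition 1. By (7.9), each term $Q_c$ of $Q$ satisfies
$$Q_c(\gamma)\le e^{(m+1+k_0)\kappa_\lambda}Q_c(\alpha)^\lambda Q_c(\beta)^{1-\lambda}.$$
Put $k=k_0+1$ and $C=C_0^2$. Hölder's inequality and the log-convexity of $\Gamma$ give
$$p_\gamma(z)\le Ce^{(m+k)\kappa_\lambda}\,p_\alpha(z)^\lambda p_\beta(z)^{1-\lambda}\quad\text{a.e.}$$
A second use of Hölder's inequality shows that, for every bounded measurable $\varphi\ge0$,
$$\int\varphi\,dP_\gamma\le Ce^{(m+k)\kappa_\lambda}\Big(\int\varphi\,dP_\alpha\Big)^\lambda\Big(\int\varphi\,dP_\beta\Big)^{1-\lambda}.$$

By Lemma 3, this inequality extends to all designs when $\varphi$ is continuous. Approximation in $L^1(P_\alpha+P_\beta+P_\gamma)$ then gives (4.1).

Finally, $H_\lambda$ is the infimum of $\sum_AP_\alpha(A)^\lambda P_\beta(A)^{1-\lambda}$ over finite Borel partitions. Summing (4.1) over such a partition gives the last assertion. □

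PROOF OF THEOREM 1 ii).

The essential range of $r=d\beta/d\alpha$ is compact, so it contains a point $r_*$ with $\kappa_\lambda(r_*)=\kappa_\lambda(\alpha,\beta)$. As $\alpha$ is non-atomic, there are disjoint sets $B_1,\dots,B_m$ of arbitrarily small positive measure on which $r$ is arbitrarily close to $r_*$. Let $B_0$ be the remaining bin.

Put $\mathrm B(a)=\prod_{j=0}^m\Gamma(a_j)/\Gamma(|a|)$ and identify the measures with their bin masses. The Hellinger integral of the two Dirichlet laws is
$$\frac{\mathrm B(\gamma)}{\mathrm B(\alpha)^\lambda\,\mathrm B(\beta)^{1-\lambda}} .$$
As the $m$ bins shrink, $\mathrm B(a)\sim\prod_{j=1}^ma_j^{-1}$ for each of the three parameters. The Hellinger integral therefore tends to $e^{-m\kappa_\lambda(r_*)}$. □

PROOF OF THEOREM 2.

Part ii) follows from Theorem 1 ii), by choosing $\lambda$ such that $\kappa_\lambda(\alpha_1,\alpha_2)=\kappa(R)$.

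For part i), Lemma 3 and (U) allow us to assume that the design is simple. We use a change of measure in which each point of $V$ is tilted separately, as each channel input is in Hayashi (2009).

Write $\kappa=\kappa(R)$ and $r=d\alpha_2/d\alpha_1$, and define $\gamma$ by $d\gamma=d\alpha_1/u(r)$. The density $1/u(r)$ lies between $1$ and $r$, so $|\gamma|\le2\Theta$. The densities $r_s=d\alpha_s/d\gamma$ are $r_1=u(r)$ and $r_2=r\,u(r)$. They take their values in $[1/R,R]$, and (2.1) gives $h(r_s)\le\kappa$.

Consider any rule. One of its two decision regions, say $A$, has $P_\gamma(A)\ge1/2$. Let $s$ be the class that is misclassified on $A$. The rule errs with probability at least $P_{\alpha_s}(A)/2$.

For $0<\lambda\le1/(2R)$, put
$$\beta=\frac{\gamma-\lambda\alpha_s}{1-\lambda},\qquad t=\frac{d\beta}{d\gamma}=\frac{1-\lambda r_s}{1-\lambda}\in[\tfrac12,2].$$
Then $|\beta|\le4\Theta$. Since $\lambda r_s+(1-\lambda)t=1$,
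$$\kappa_\lambda(\alpha_s,\beta)=\operatorname{ess\,sup}\,\big[\lambda h(r_s)+(1-\lambda)h(t)\big].$$
We have $h(t)\le(t-1)^2/t$ and $(r_s-1)^2\le2R\,h(r_s)$. Hence
$$(1-\lambda)h(t)\le4\lambda^2(r_s-1)^2\le8R\lambda^2\kappa,$$
and so $\kappa_\lambda(\alpha_s,\beta)\le\lambda\kappa(1+8R\lambda)$.

Apply (4.1) with $4\Theta$ in place of $\Theta$, use $P_\beta(A)\le1$, and put $M=m+k$. We obtain
$$\log P_{\alpha_s}(A)\ge-M\kappa-8RM\kappa\lambda-\lambda^{-1}\log(2C).$$
The choice $\lambda=1/(2R\sqrt{1+M\kappa})$ gives
$$\log P_{\alpha_s}(A)\ge-M\kappa-\big(4+2R\log(2C)\big)\sqrt{1+M\kappa}.$$
Since $k\kappa\le k\,\kappa(R_0)$, the result follows. □

PROOF OF THEOREM 3 i).

Discard the null bins. Let $a_{s,j}$ be the $\alpha_s$-mass of bin $j$, and put
$$A_{st}=\sum_j(\log a_{t,j}-\log a_{s,j})_+ .$$
Relabel the classes so that $\sum_j\log a_{s,j}$ is nondecreasing in $s$. Then $A_{21}\le A_{12}$ and $A_{32}\le A_{23}$.

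For each $j$, the three numbers $\log a_{s,j}$ lie in an interval of length $\log R$. Hence $A_{12}+A_{23}\le(m+1)\log R$. So there is a pair $s\ne t$ with
$$\max(A_{st},A_{ts})\le\tfrac12(m+1)\log R .$$

Put $\gamma_j=\max(a_{s,j},a_{t,j})$, so that $1\le|\gamma|\le2$. Since $|a_s|=1$ and $\Gamma\le1$ on $[1,2]$, the density of the histogram under class $s$ satisfies
$$p_s(y)=\prod_j\frac{a_{s,j}\,y_j^{a_{s,j}-1}}{\Gamma(1+a_{s,j})}\ge e^{-A_{st}}\prod_j\gamma_jy_j^{\gamma_j-1}.$$
The same holds with $s$ and $t$ exchanged. Using $\Gamma(1+x)\ge e^{-x}$, we get
$$\int\min(p_s,p_t)\ge R^{-(m+1)/2}\,\frac{\prod_j\Gamma(1+\gamma_j)}{\Gamma(|\gamma|)}\ge e^{-2}R^{-(m+1)/2}.$$
The error is at least one third of this integral, and $3e^2<23$. □

PROOF OF THEOREM 3 ii).

We use Vandermonde vectors, as in classical sparse recovery, to locate the largest masses among many small intervals.

Put $z=R^{1/3}$ and
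$$\nu_1=(z^3,z,z^2),\qquad\nu_2=(1,z^4,z^2),\qquad\nu_3=(1,z,z^5).$$
Fix $N\ge m$. For small $\eta>0$, choose in each $I_i$ a family of $N$ disjoint intervals of length $\eta(R+2)z^{i-1}/(3N)$. Call all these intervals $B_1,\dots,B_{3N}$. If $B_j\subset I_i$, then $\alpha_s(B_j)=\eta\,\nu_s(i)/N$.

Let $v_j=(1,j,\dots,j^{m-1})\in\mathbb R^m$. Any $m$ of these vectors are linearly independent. We use the fixed design with output
$$Y=\sum_jX(B_j)\,v_j .$$

Let $\eta\to0$. By the gamma representation of the Dirichlet law, the variables $-\eta\log X(B_j)$ converge jointly in law, under class $s$, to independent exponential variables $E_j$. The rate of $E_j$ is $\nu_s(i)/N$ when $B_j\subset I_i$.

Let $S\subset\{1,\dots,3N\}$ have at most $m-1$ elements. No $v_j$ with $j\notin S$ lies in the span of $\{v_i:i\in S\}$. The $E_j$ are almost surely distinct, so the largest of the $X(B_j)$, $j\notin S$, dominates the others in the limit. Hence, jointly for all such $S$,
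$$-\eta\log\operatorname{dist}\big(Y,\operatorname{span}\{v_i:i\in S\}\big)\ \longrightarrow\ \min_{j\notin S}E_j\qquad\text{in law.}$$

These minima determine the $m-1$ smallest $E_j$ and their indices. Indeed, the index of the smallest is the only one whose removal increases the minimum, and one continues in the same way. Mark each of these $m-1$ values with the $i$ such that $B_j\subset I_i$. As $N\to\infty$, the marked values converge in law to the first $m-1$ points of a Poisson process on $(0,\infty)$ in which the mark $i$ arrives at rate $\nu_s(i)$.

By two applications of (U), the infimum of the error over fixed designs is at most the error of this Poisson observation. The latter is at most $\frac13\sum_{s<t}\int\min(p_s,p_t)$, where $p_s$ is its density under class $s$.

The $m-1$ pairs formed by a waiting time and a mark are independent, each with density $\nu_s(i)e^{-|\nu_s|x}$. Thus
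$$\int\min(p_s,p_t)\le\int p_s^{2/3}p_t^{1/3}=\left(\frac{\sum_i\nu_s(i)^{2/3}\nu_t(i)^{1/3}}{\frac23|\nu_s|+\frac13|\nu_t|}\right)^{m-1}.$$
For $(s,t)=(1,2)$, the numerator is $3z^2$ and the denominator is at least $z^4/3$. For $(1,3)$ and $(2,3)$, the numerator is at most $3z^3$ and the denominator is at least $z^5/3$. In each case the ratio is at most $9z^{-2}=9R^{-2/3}$. □

## REFERENCES

Bayer, D. A. and Lagarias, J. C. (1989). The nonlinear geometry of linear programming, I and II. *Trans. Amer. Math. Soc.* **314** 499-581.

Cifarelli, D. M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *Ann. Statist.* **18** 429-442.

Emilion, R. (2005). Process of random distributions: classification and prediction. *Afrika Statistika* **1**.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209-230.

Hayashi, M. (2009). Discrimination of two channels by adaptive methods and its application to quantum system. *IEEE Trans. Inform. Theory* **55** 3807-3820.

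Korwar, R. M. and Hollander, M. (1973). Contributions to the theory of Dirichlet processes. *Ann. Probab.* **1** 705-711.

Lijoi, A. and Regazzini, E. (2004). Means of a Dirichlet process and multiple hypergeometric functions. *Ann. Probab.* **32** 1469-1495.

Lo, A. Y. (1982). Bayesian nonparametric statistical inference for Poisson point processes. *Z. Wahrsch. Verw. Gebiete* **59** 55-66.

Nesterov, Y. and Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM.

Nieto-Barajas, L. E. (2026). The Dirichlet process as sampling distribution. arXiv:2607.26185.

Vaidya, P. M. (1996). A new algorithm for minimizing convex functions over convex sets. *Math. Programming* **73** 291-341.
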